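# Tight Closed-Form Bounds on Probabilities of Causation: from All $k$ Responses to Any Number of Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-valued probability of causation (PoC) is the probability that $k$ counterfactual statements all hold for the same individual. Shu, Wang and Li bounded it in closed form from experimental and observational data, and Shu and Li proved those bounds tight. We determine what the same data imply about the entire distribution of the number $N$ of statements that hold. For every set $R$ of counts and all factual evidence $E$, we give tight closed-form bounds on $P(N\in R,E)$. This covers "at least $r$", "exactly $r$" and every other symmetric Boolean combination of the statements, and the known bounds are the case $R=\{k\}$. We also describe all attainable distributions of $N$ by $8(k+1)$ explicit linear inequalities. The results hold in every dimension and need no structural assumptions.

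## 1 Introduction

A clinician who has several therapies available may need to know how many patients can be helped by only one of them, or how many would still have an effective option if any one therapy were withdrawn. Such questions compare one person's outcomes under different treatments, so response rates do not answer them. They belong to the theory of probabilities of causation, which also underlies unit selection [Li and Pearl, 2019].

Pearl [1999] defined the binary PoCs. Tian and Pearl [2000] found their tight bounds from experimental and observational data, using the linear program of Balke [1995].

For non-binary variables, Zhang et al. [2022] gave numerical methods and Li and Pearl [2024] gave recursive bounds. Shu, Wang and Li [2025] obtained closed forms for the conjunction PNS($k$) and three variants with factual evidence, and conjectured that they are tight. Shu and Li [2026] proved the conjecture and merged the four families into one formula. Theirs is the closest work to ours. Deja [2026] proved attainment of two single-term lower bounds. Other recent papers narrow the bounds by assuming causal diagrams [Shu, Lei and Li, 2026] or monotonicity [Hashimoto et al., 2026].

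The closed forms of Shu and coauthors concern conjunctions. An event such as "at least two therapies would work" is a union of many conjunctions, and adding their tight bounds can lose almost all the information in the data (Section 5). If the observational data are discarded, the tight bounds for "at least $r$" and "exactly $r$" are classical [Rüger, 1978, 1981], but they too can be much wider than necessary.

We solve the problem with both kinds of data, for every event that depends on the number of successes. Our inequalities are relatives of the Gale–Ryser conditions for zero-one matrices [Gale, 1957; Ryser, 1957] and of their zero-diagonal version [Fulkerson, 1960]. Here each individual has at most one observed entry, and we do not know which count goes with which observed entry. The proof finds a single pairing that is optimal along a whole chain of constraints. It uses linear programming duality and the greedy ordering of Edmonds [1970].

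### 1.1 Key Contributions

- We extend the tight bounds on PNS($k$) from "all $k$" to "at least $r$ of $k$", with arbitrary factual evidence (Theorem 2).
- We give tight closed-form bounds for every set of counts (Theorems 3 and 4).
- We characterize all attainable distributions of the count. Tight bounds on the mean of any function of the count then follow from a linear program with $k+1$ variables (Theorem 5).

## 2 Preliminaries

The treatment $X$ takes values $x_1,\dots,x_n$, and the outcome $Y$ takes finitely many values. A Structural Causal Model (SCM) defines potential outcomes $Y_{x_j}$, with $Y=Y_{x_j}$ when $X=x_j$. We write $y_x$ for the event $Y_x=y$.

The data are the experimental probabilities $P(y_{x_j})$ and the observational probabilities $P(x_j,y)$. An SCM is *compatible* if it reproduces both. We assume $P(y_{x_j})\ge P(x_j,y)$ for all $j$ and $y$. This is necessary for a compatible SCM to exist. It is also sufficient, since each unobserved potential outcome can be drawn from the normalized difference. A bound is *tight* if it holds in all compatible SCMs and is attained in one. Values between two tight bounds are attained by mixtures.

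Fix $1\le k\le n$, put $K=\{1,\dots,k\}$, and choose a set $A_j$ of target outcomes for each $j\in K$.

**Definition 1 (Response count).** An individual's *response set* and *response count* are
$$W=\{j\in K: Y_{x_j}\in A_j\},\qquad N=|W|.$$
Indices in $W$ are *successes*, and the other indices in $K$ are *failures*.

The *evidence* $E$ is any event determined by $(X,Y)$, and $e=P(E)$. Bounds conditional on $E$ follow on dividing by $e$. For $j\in K$ let
$$\begin{aligned}
a_j&=P(x_j,\,Y\in A_j,\,E), & s_j&=P(Y_{x_j}\in A_j)-P(x_j,\,Y\in A_j),\\
b_j&=P(x_j,\,Y\notin A_j,\,E), & f_j&=P(Y_{x_j}\notin A_j)-P(x_j,\,Y\notin A_j).
\end{aligned}$$
Thus $a_j$ and $b_j$ are the observed successes and failures within $E$. The unobserved ones, in the whole population, are $s_j=P(j\in W,X\ne x_j)$ and $f_j=P(j\notin W,X\ne x_j)$.

We write $a(S)=\sum_{j\in S}a_j$, similarly for other vectors, and $z_+=\max\{z,0\}$. Whenever a set $S\subseteq K$ is given, $T$ denotes $K\setminus S$.

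If $A_j=\{y_j\}$ and $E$ is the sure event, then $P(N=k)=\mathrm{PNS}(k)$. The main theorem of Shu, Wang and Li [2025], proved tight by Shu and Li [2026], reads
$$\max\left\{\begin{array}{c}0,\\ 1-b(K)-f(K),\\ a_i-f(K\setminus\{i\}),\ \ i\in K\end{array}\right\}\le \mathrm{PNS}(k)\le\min\left\{\begin{array}{c}1-b(K),\\ s_j+a_j,\ \ j\in K,\\ \dfrac{s(J)}{|J|-1},\ \ J\subseteq K,\ |J|\ge2\end{array}\right\}.\tag{1}$$

Replacing every $A_j$ by its complement turns $N$ into $k-N$, exchanges $a$ with $b$, and exchanges $s$ with $f$. We call this *reflection*. A bar over a quantity means that it is computed after reflection.

## 3 Main Results

All our formulas use four sequences. For $0\le t\le k$, with minima over the sets $S\subseteq K$ of size $t$, let
$$\begin{aligned}
C^1_t&=\min\,[s(T)+a(T)], & C^3_t&=\min\,[s(T)+a(T)+e-b(S)],\\
C^2_t&=\min\, s(T), & C^4_t&=\min\,[s(T)+e-b(S)].
\end{aligned}$$
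These numbers are nonnegative. Up to an additive constant, each is the sum of the $k-t$ smallest entries of one of the vectors $s+a$, $s$, $s+a+b$ and $s+b$. Sorting therefore gives all of them in $O(k\log k)$ operations. The proofs for this section are in the supplemental material.

### 3.1 Probability of at least $r$ responses

**Theorem 2 (At least $r$ responses).** For $1\le r\le k$, the tight bounds on $P(N\ge r,E)$ are $L_r\le P(N\ge r,E)\le U_r$, where
$$U_r=\min\left\{\begin{array}{ll}
e,\quad C^4_r,&\\[2pt]
C^1_t/(r-t), & 0\le t\le r-1,\\[2pt]
C^2_t/(r-t-1), & 0\le t\le r-2,\\[2pt]
C^3_t/(r-t+1), & 1\le t\le r-1
\end{array}\right\},\qquad L_r=e-\bar U_{k-r+1}.$$

To recover (1), take $r=k$ and $e=1$. The term $C^4_k$, the $C^1$ terms and the $C^2$ terms give the three rows of the upper bound. The $C^3$ terms are then redundant, because $C^3_t\ge C^1_t+C^4_k$. The three terms of $\bar U_1$ give the three rows of the lower bound. Taking $E$ to be $x_p$, $y_q$ or $(x_p,y_q)$ gives the families PSub, PRep and PN.

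### 3.2 Probability of a range of counts

Put $L_0=U_0=e$ and $L_{k+1}=U_{k+1}=0$.

**Theorem 3 (A range of counts).** For $0\le r<r'\le k+1$, the following bounds are tight:
$$(L_r-U_{r'})_+\le P(r\le N<r',E)\le U_r-L_{r'}.$$

The case $r'=r+1$ is the probability of exactly $r$ responses. Validity follows by subtraction. The content of the theorem is that one SCM attains the required values of both tails.

### 3.3 Probability of an arbitrary set of counts

Let $R\subseteq\{0,\dots,k\}$. A *run* of $R$ is a maximal set of consecutive integers in $R$. A *hole* is an integer $m\notin R$ with $m-1,m+1\in R$. For a hole $m$, let $g_m^-$ and $g_m^+$ be the numbers of elements in the runs containing $m-1$ and $m+1$, and put
$$B_m=\max_{|S|=m}[b(S)-s(T)]=e-C^4_m,\qquad D_m=\max_{|S|=m}[a(T)-f(S)]=e-\bar C^4_{k-m}.$$

**Theorem 4 (Any set of counts).** The tight bounds on $P(N\in R,E)$ are
$$L(R)\le P(N\in R,E)\le e-L(\{0,\dots,k\}\setminus R),$$
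where
$$L(R)=\max\left\{\begin{array}{ll}
0,&\\[2pt]
L_r-U_{r'}, & \{r,\dots,r'-1\}\text{ a run of }R,\\[4pt]
B_m+D_m,\ \ B_m+\dfrac{D_m}{g^-_m},\ \ \dfrac{B_m}{g^+_m}+D_m, & m\text{ a hole of }R
\end{array}\right\}.$$

Every symmetric Boolean function of the $k$ statements has the form $N\in R$. Given $a,b,s,f$ and $e$, its bounds take $O(k^2)$ operations.

### 3.4 Distribution of the response count

A *profile* is a nonnegative vector $\pi=(\pi_0,\dots,\pi_k)$ with sum $e$. The profile of an SCM is given by $\pi_i=P(N=i,E)$. We write $\pi_{\ge r}=\sum_{i\ge r}\pi_i$, and similarly $\pi_{<r}$ and $\pi_{>r}$. We write $\pi\preceq\pi'$ if $\pi_{\ge r}\le\pi'_{\ge r}$ for all $r$.

The *success inequalities* for $\pi$ are, for $0\le t\le k$,
$$\begin{aligned}
\sum_i(i-t)_+\,\pi_i&\le C^1_t, & \sum_i(i-t+1)_+\,\pi_i&\le C^3_t,\\
\sum_i(i-t-1)_+\,\pi_i&\le C^2_t, & \pi_t+\sum_i(i-t)_+\,\pi_i&\le C^4_t.
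\end{aligned}\tag{2}$$
The *failure inequalities* are their reflections, obtained by replacing each $\pi_i$ with $\pi_{k-i}$ and $C$ with $\bar C$.

**Theorem 5 (Attainable distributions).** Let $\pi^-\preceq\pi^+$ be profiles. Some compatible SCM has a profile $\pi$ with $\pi^-\preceq\pi\preceq\pi^+$ if and only if $\pi^-$ satisfies the success inequalities and $\pi^+$ satisfies the failure inequalities. In particular, a profile is attained if and only if it satisfies all these $8(k+1)$ inequalities.

The two halves of the condition can be checked separately, as in the linking theorems for network flows [Ford and Fulkerson, 1962]. This is what yields Theorems 2 and 3.

Theorem 5 also gives tight bounds on $\sum_i h(i)P(N=i,E)$ for any payoff $h$, by a linear program in $k+1$ variables. For comparison, the reduced program of Shu and Li [2026] keeps a variable for each of the $2^k$ response sets and each received treatment.

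### 3.5 Weighted counts

Unless P = NP, efficiently computable tight bounds do not extend to counts with arbitrary weights. The argument adapts the known hardness of bounding sums with given marginals [Kreinovich and Ferson, 2006].

**Proposition 6.** Given the data and positive integers $\gamma_1,\dots,\gamma_k$, it is NP-hard to decide whether the tight upper bound on $P(\gamma(W)\ge\gamma(K)/2)$ equals 1.

## 4 Examples

### 4.1 Fallback Treatments in Medicine

We use the three-treatment hypertension data of Shu, Wang and Li [2025, Tables 1 and 2]. A treatment succeeds if the outcome is moderate or good, and $E$ is the sure event. In units of $1/900$,
$$a=(69,73,544),\quad b=(131,45,38),\quad s=(693,17,236),\quad f=(7,765,82).$$
Theorem 2 gives
$$[L_1,U_1]=[811,900],\qquad [L_2,U_2]=[642,748],\qquad [L_3,U_3]=[0,90].$$

The table compares our bounds with two alternatives. The first uses only the experimental data. The second adds the tight bounds (1) over the response sets in the event, or over those in its complement, and keeps the better result.

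| Event | Experimental data only | Sums of (1) | Theorems 2 and 3 |
|---|---|---|---|
| Exactly one treatment succeeds | $[0,258]$ | $[46,282]$ | $[63,258]$ |
| At least two succeed | $[642,816]$ | $[552,854]$ | $[642,748]$ |

In both rows our interval is strictly smaller than the intersection of the other two. At least 7% of patients have one effective treatment and no fallback, whereas the trial alone does not show that any such patient exists.

### 4.2 A Count Event That Is Point Identified

Let $n=k=3$, $Y\in\{0,1\}$, $A_j=\{1\}$ and $e=1$. Suppose that $P(Y_{x_j}=1)=\frac12$ for all $j$ and that $P(x_1,Y=0)=P(x_2,Y=1)=\frac12$. Then $s=(\frac12,0,\frac12)$ and $f=(0,\frac12,\frac12)$.

For $R=\{0,2\}$, the set $S=\{1\}$ gives $B_1+D_1\ge\frac12$. For $R=\{1,3\}$, the set $S=\{1,3\}$ gives $B_2+D_2\ge\frac12$. Hence $P(N\text{ is even})=\frac12$, although the experimental data alone allow any value in $[0,1]$.

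Each of $P(N=0)$ and $P(N=2)$ can be zero, according to which observational group has $Y_{x_3}=1$. So the terms for holes cannot be dropped from Theorem 4.

## 5 Comparison Across Dimensions

The gain can grow with the dimension, as an exact calculation shows. Let $n=k\ge3$, $Y\in\{0,1\}$, $A_j=\{1\}$ and $e=1$, with
$$P(x_j,Y=1)=\frac1k,\qquad P(Y_{x_j}=1)=\frac1{k-1}.$$
Then $s_j=\frac1{k(k-1)}$ and $f_j=\frac{k-2}{k-1}$. Apply (1) to each response set, complementing the targets outside that set. Each event $W=\{i,j\}$ has upper bound $\frac2{k(k-1)}$, and these bounds already add up to 1. The event $W=\emptyset$ and each event $W=\{i\}$ have lower bound 0, so passing to the complement does not help.

| Method | Upper bound on $P(N\ge2)$ | Limit as $k\to\infty$ |
|---|---|---|
| Sums of (1) over response sets | $1$ | $1$ |
| Experimental data only [Rüger, 1978] | $k/(2k-2)$ | $1/2$ |
| Theorem 2 | $1/(k-1)$ | $0$ |

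## 6 Conclusion

The tight bounds on PNS($k$) give the range of one coordinate of the distribution of the response count. We have described that distribution's whole identified set, and given closed-form tight bounds for every event that depends on the count.

Some questions remain. We have not treated the joint distribution of several counts, such as separate counts for two classes of drugs. Proposition 6 limits how far efficient formulas can extend, but does not locate the boundary. We have also taken the data distributions as known, and have not studied sampling error.

## A Supplemental Material

Theorems 2–4 are deduced with the help of Theorem 5. Its proof, in A.5, uses only A.1.

### A.1 Plans and prices

Divide $E$ into *cells* $c$ of mass $w_c$:

- the cell $(j,1)$, where $X=x_j$ and $Y\in A_j$, has mass $a_j$;
- the cell $(j,0)$, where $X=x_j$ and $Y\notin A_j$, has mass $b_j$;
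- the cell $*$, where $X\notin\{x_1,\dots,x_k\}$, has the remaining mass.

The cells $(j,0)$ and $(j,1)$ *observe* $j$. A set $W\subseteq K$ is *admissible* for $(j,1)$ if $j\in W$, and for $(j,0)$ if $j\notin W$. Every set is admissible for $*$.

A *plan* is a nonnegative measure $\mu$ on admissible pairs $(c,W)$ with $\sum_W\mu(c,W)=w_c$ for all $c$. It is *realizable* if it is the distribution of $(c,W)$ on $E$ in some compatible SCM. Let $s_j(\mu)$ be the mass of the pairs in which $c$ does not observe $j$ and $j\in W$. Define $f_j(\mu)$ in the same way with $j\notin W$. For every plan,
$$[s_j-s_j(\mu)]+[f_j-f_j(\mu)]=P(X\ne x_j,\text{ not }E)\ge0.\tag{3}$$

The first lemma is a variant of the reduction in Shu and Li [2026, Lemma 4].

**Lemma 7.** A plan is realizable if and only if $s_j(\mu)\le s_j$ and $f_j(\mu)\le f_j$ for all $j\in K$.

*Proof.* Necessity follows from the meaning of $s_j$ and $f_j$.

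For sufficiency, draw $(X,Y)$ from the observational distribution. On $E$, draw $W$ from $\mu$ conditionally on the cell. Off $E$, let $Y$ decide whether the index of the received treatment lies in $W$, if that index is in $K$. Include each other $j\in K$ with probability
$$\frac{s_j-s_j(\mu)}{P(X\ne x_j,\text{ not }E)}.$$
This lies in $[0,1]$ by (3), and is not needed if the denominator is zero. Now $P(j\in W,X\ne x_j)=s_j$ and $P(j\notin W,X\ne x_j)=f_j$.

Put $Y_{x_j}=Y$ when $X=x_j$. Otherwise draw $Y_{x_j}$ with probabilities proportional to $P(y_{x_j})-P(x_j,y)$. Restrict the draw to $A_j$ if $j\in W$, and to the complement of $A_j$ if $j\in K\setminus W$. Leave it unrestricted if $j>k$.

The normalizing constants are $s_j$, $f_j$ and $1-P(x_j)$, which are the probabilities of the three cases. Hence $P(y_{x_j},X\ne x_j)$ has the required value $P(y_{x_j})-P(x_j,y)$. The SCM whose exogenous variable is $(X,Y_{x_1},\dots,Y_{x_n})$ is compatible and realizes $\mu$. ∎

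For $S\subseteq K$, let $S_c$ be the admissible set for $c$ that agrees with $S$ at every index not observed by $c$. Relative to $S$:

- the cells $(j,0)$ with $j\in S$ are *low*, with $|S_c|=|S|-1$ and total mass $b(S)$;
- the cells $(j,1)$ with $j\in T$ are *high*, with $|S_c|=|S|+1$ and total mass $a(T)$;
- all other cells have $S_c=S$.

For admissible $W$, the set $W\setminus S_c$ consists of the unobserved successes in $T$, and $S_c\setminus W$ consists of the unobserved failures in $S$.

A *price system* is a pair $(S,\lambda)$ with $\lambda\in[0,\infty)^K$. Its *budget* is $\beta=\sum_{j\in T}\lambda_js_j+\sum_{j\in S}\lambda_jf_j$. Define
$$\Lambda(\mu)=\sum_{j\in T}\lambda_j[s_j(\mu)-s_j]+\sum_{j\in S}\lambda_j[f_j(\mu)-f_j]=\sum_{c,W}\mu(c,W)\,\lambda(W\triangle S_c)-\beta.$$
By Lemma 7, $\Lambda(\mu)\le0$ for every realizable plan.

**Lemma 8.**

(a) Let $\mathcal M$ be a polytope of plans. If for every price system some $\mu\in\mathcal M$ has $\Lambda(\mu)\le0$, then $\mathcal M$ contains a realizable plan.

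(b) If $\mu^*$ minimizes a linear function $F$ over the realizable plans, then for some price system $\Lambda(\mu^*)=0$ and $\mu^*$ minimizes $F+\Lambda$ over all plans.

*Proof.* For $\alpha,\alpha'\ge0$ consider
$$G(\mu)=\sum_j\alpha_j[s_j(\mu)-s_j]+\sum_j\alpha'_j[f_j(\mu)-f_j].$$
By (3), subtracting $\min\{\alpha_j,\alpha'_j\}$ from both multipliers does not decrease $G$. So some price system has $\Lambda\ge G$ on all plans.

(a) The hypothesis makes $\mathcal M$ nonempty. If it contained no realizable plan, Farkas' lemma would give such a $G$ that is positive throughout $\mathcal M$. Then $\Lambda>0$ throughout $\mathcal M$, a contradiction.

(b) Linear programming duality gives such a $G$ with $\min(F+G)=F(\mu^*)$, the minimum being over all plans. Therefore
$$F(\mu^*)\le\min(F+\Lambda)\le F(\mu^*)+\Lambda(\mu^*)\le F(\mu^*),$$
and equality holds throughout. ∎

### A.2 Probability of at least $r$ responses

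*Proof of Theorem 2.* Let $\delta_i$ be the unit mass at $i$. For $0\le q\le e$, take $\pi^-=(e-q)\delta_0+q\delta_r$ and $\pi^+=e\delta_k$. The profile $\pi^+$ lies above the profile of any compatible SCM, so it satisfies the failure inequalities by Theorem 5. By the same theorem, some compatible SCM has $P(N\ge r,E)\ge q$ exactly when $\pi^-$ satisfies (2).

At $t=0$, the $C^3$ and $C^4$ inequalities repeat the $C^1$ and $C^2$ inequalities. The remaining conditions are
$$q(r-t)_+\le C^1_t,\qquad q(r-t-1)_+\le C^2_t\qquad(t\ge0),$$
$$q(r-t+1)_+\le C^3_t,\qquad q\big[(r-t)_++\mathbf 1\{t=r\}\big]\le C^4_t\qquad(t\ge1).$$
Those with a zero coefficient of $q$ always hold. For $t<r$, the $C^4$ condition follows from the $C^1$ condition, because $e-b(S)\ge a(T)$. For $t=r$, the $C^3$ condition follows from the $C^4$ condition. What is left, together with $q\le e$, is $q\le U_r$.

The lower bound follows by reflection, since $P(N\ge r,E)=e-P(k-N\ge k-r+1,E)$. ∎

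### A.3 Probability of a range of counts

*Proof of Theorem 3.* Only attainment needs proof. The cases $r=0$ and $r'=k+1$ follow from Theorem 2, so let $1\le r<r'\le k$. Call $(\pi_{\ge r},\pi_{\ge r'})$ the *tail pair* of $\pi$. For $e\ge p\ge q\ge0$, put
$$\pi^-=(e-p)\delta_0+(p-q)\delta_r+q\delta_{r'},\qquad \pi^+=(e-p)\delta_{r-1}+(p-q)\delta_{r'-1}+q\delta_k.$$
Then $\pi^-\preceq\pi^+$. A profile lies above $\pi^-$ exactly when its tail pair is coordinatewise at least $(p,q)$. It lies below $\pi^+$ exactly when its tail pair is at most $(p,q)$.

Suppose that one compatible SCM has tail pair at least $(p,q)$ and another has tail pair at most $(p,q)$. By the necessity part of Theorem 5, $\pi^-$ satisfies the success inequalities and $\pi^+$ satisfies the failure inequalities. By the sufficiency part, some compatible SCM has tail pair exactly $(p,q)$.

For $(p,q)=(U_r,L_{r'})$, take the first SCM to attain $U_r$ and the second to attain $L_{r'}$. For $(p,q)=(L_r,\min\{L_r,U_{r'}\})$, take the first to attain $U_{r'}$ and the second to attain $L_r$. The two values of $p-q$ are the stated bounds. ∎

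### A.4 Probability of an arbitrary set of counts

*Proof of Theorem 4.* The upper bound is the lower bound for the complementary set, so it suffices to treat $L(R)$.

**Validity.** The terms for runs are valid by Theorem 3. Let $m$ be a hole, write $g^\pm=g^\pm_m$, and let $\pi$ be an attained profile. The $C^4_m$ and $\bar C^4_{k-m}$ inequalities can be written as
$$B_m\le\pi_{<m}-\sum_i(i-m-1)_+\pi_i,\qquad D_m\le\pi_{>m}-\sum_i(m-1-i)_+\pi_i.$$
Add them with weights $(\theta,\eta)$ equal to $(1,1)$, $(1,1/g^-)$ or $(1/g^+,1)$. In each case $\theta,\eta\le1$, $\theta\le\eta g^-$ and $\eta\le\theta g^+$.

For $i<m$, the coefficient of $\pi_i$ is $\theta-\eta(m-1-i)\le1$. If also $i\notin R$, then $m-1-i\ge g^-$, so the coefficient is at most 0. The case $i>m$ is symmetric, and $\pi_m$ has coefficient 0. Hence $\theta B_m+\eta D_m\le\sum_{i\in R}\pi_i$.

**Attainment.** Let $\mu^*$ minimize $\mu(|W|\in R)$ over the realizable plans, and let $v$ be the minimum. We must show $v\le L(R)$, and may assume $v>0$. Take a price system $(S,\lambda)$ from Lemma 8(b), and put $m=|S|$. For any set $I$ of counts, let
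$$\kappa_c(I)=\min_{W\text{ admissible for }c}\big[\mathbf 1\{|W|\in I\}+\lambda(W\triangle S_c)\big].\tag{4}$$
By Lemma 8(b), $v=\sum_cw_c\kappa_c(R)-\beta$, and $\mu^*$ puts mass only on minimizers of (4) for $I=R$. Also, since $\Lambda\le0$ on realizable plans, every compatible SCM satisfies
$$P(N\in I,E)\ge\sum_cw_c\kappa_c(I)-\beta.\tag{5}$$

*Step 1: reduction to a hole.* The choice $W=S_c$ shows that $\kappa_c(R)\le1$, and that $\kappa_c(R)=0$ if $|S_c|\notin R$.

If $|S_c|$ lies in a run $I$, then $\kappa_c(R)\le\kappa_c(I)$. To see this, let $W$ attain $\kappa_c(I)$. If $|W|\in I$, then $\kappa_c(I)\ge1$ and the claim holds. Otherwise move from $S_c$ to $W$, changing one element of $W\triangle S_c$ at a time, and stop when the size first leaves $I$. The set reached is admissible, has size outside $R$, and costs no more than $W$.

Suppose that all cells with $\kappa_c(R)>0$ have $|S_c|$ in one run $I$. By (5), $v$ is then a valid lower bound on $P(N\in I,E)$, so Theorem 3 gives $v\le L(R)$.

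Otherwise, since $|S_c|\in\{m-1,m,m+1\}$, the integer $m$ is a hole, and both a low cell and a high cell have $\kappa_c(R)>0$. Write $g^\pm=g^\pm_m$, and put
$$\rho^+=\min_{j\in T}\lambda_j,\qquad\rho^-=\min_{j\in S}\lambda_j.$$
Every low cell can reach size $m$ at cost $\rho^+$, and every high cell can reach it at cost $\rho^-$. Thus $\rho^+,\rho^->0$, so all prices are positive. As $\Lambda(\mu^*)=0$, it follows that
$$s_j(\mu^*)=s_j\ \ (j\in T),\qquad f_j(\mu^*)=f_j\ \ (j\in S).\tag{6}$$

*Step 2: the form of $\mu^*$.* Because prices are positive, a minimizer with size in $R$ must equal $S_c$. A minimizer with size outside $R$ cannot both add and remove elements, and cannot go past the first size outside $R$. Cells with $|S_c|=m$ therefore keep $W=S_c$. The table lists the only possibilities for the other cells and names their total masses under $\mu^*$.

| Cell | Change to $S_c$ | Value in (4) | Mass |
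|---|---|---|---|
| low | none | $1$ | $p_0$ |
| low | add one element | $\rho^+$ | $p_1$ |
| low | remove $g^-$ elements | at least $g^-\rho^-$ | $p_2$ |
| high | none | $1$ | $q_0$ |
| high | remove one element | $\rho^-$ | $q_1$ |
| high | add $g^+$ elements | at least $g^+\rho^+$ | $q_2$ |

We have $v=p_0+q_0$, $b(S)=p_0+p_1+p_2$ and $a(T)=q_0+q_1+q_2$. By (6), $s(T)=p_1+g^+q_2$ and $f(S)=q_1+g^-p_2$. Hence
$$B_m\ge p_0+p_2-g^+q_2,\qquad D_m\ge q_0+q_2-g^-p_2.\tag{7}$$

*Step 3: two cases.* Since $v>0$, reflection lets us assume $p_0>0$. Making no change is then optimal in some low cell, so $\rho^+\ge1$. If $q_2>0$, optimality in a high cell gives $g^+\rho^+\le\min\{1,\rho^-\}$, which forces $g^+=1$ and $\rho^-\ge1$.

- If $\rho^-\ge1$, then $p_2>0$ forces $g^-\rho^-\le1$, and so $g^-=1$. Thus $g^-p_2=p_2$ and $g^+q_2=q_2$, and (7) gives $B_m+D_m\ge v$.
- If $\rho^-<1$, then $q_0=q_2=0$, and (7) gives $B_m+D_m/g^-\ge p_0=v$.

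In both cases $v\le L(R)$. ∎

### A.5 Distribution of the response count

*Proof of Theorem 5.* For $S\subseteq K$ with $|S|=t$, define
$$H(\pi,S)=\sum_i(i-t)_+\pi_i+\big(b(S)-\pi_{<t}\big)_+-\min\{a(T),\pi_{>t}\}.$$
This is a maximum of four affine functions of $\pi$. Expanding them and using $\sum_i\pi_i=e$ shows that the success inequalities are equivalent to
$$H(\pi,S)\le s(T)\quad\text{for all }S.\tag{8}$$
By reflection, the failure inequalities are equivalent to
$$\sum_i(t-i)_+\pi_i+\big(a(T)-\pi_{>t}\big)_+-\min\{b(S),\pi_{<t}\}\le f(S)\quad\text{for all }S.\tag{9}$$
For every cell $c$ and integer $i$, with low and high taken relative to $S$,
$$\begin{aligned}
(i-|S_c|)_+&=(i-t)_++\mathbf 1\{c\text{ low},\,i\ge t\}-\mathbf 1\{c\text{ high},\,i>t\},\\
(|S_c|-i)_+&=(t-i)_++\mathbf 1\{c\text{ high},\,i\le t\}-\mathbf 1\{c\text{ low},\,i<t\}.
\end{aligned}\tag{10}$$

**Necessity.** Let $\mu$ be a realizable plan with profile $\pi$. The pairs with $c$ low and $|W|\ge t$ have mass at least $(b(S)-\pi_{<t})_+$. Those with $c$ high and $|W|>t$ have mass at most $\min\{a(T),\pi_{>t}\}$. By Lemma 7 and (10),
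$$s(T)\ge\sum\mu(c,W)\,|W\setminus S_c|\ge\sum\mu(c,W)\,(|W|-|S_c|)_+\ge H(\pi,S).$$
So $\pi$ satisfies (2). In each inequality of (2), the coefficient of $\pi_i$ is nondecreasing in $i$. Hence every $\pi^-\preceq\pi$ also satisfies (2). The statement for $\pi^+$ follows by reflection.

**Sufficiency.** Let $\mathcal M$ be the polytope of plans under which the distribution of $|W|$ lies between $\pi^-$ and $\pi^+$. Fix a price system $(S,\lambda)$. By Lemma 8(a), it is enough to construct $\mu\in\mathcal M$ with $\Lambda(\mu)\le0$.

*Step 1: ordering.* Write $[t]=\{1,\dots,t\}$, with $[0]=\emptyset$. Relabel $K$ so that $S=[m]$ and
$$\lambda_1\ge\dots\ge\lambda_m,\qquad\lambda_{m+1}\le\dots\le\lambda_k.$$
Lay the cells along $[0,e)$ as half-open intervals of lengths $w_c$, in the order
$$(1,0),\ \dots,\ (k,0),\ *,\ (1,1),\ \dots,\ (k,1).$$
Let $c=c(\omega)$ be the cell containing $\omega$. For every $t$, the cells that are low relative to $[t]$ form an initial segment, and those that are high form a final segment.

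Let $\ell$ and $u$ be the nondecreasing right-continuous step functions on $[0,e)$ whose distributions under Lebesgue measure are $\pi^-$ and $\pi^+$. Since $\pi^-\preceq\pi^+$, we have $\ell\le u$.

*Step 2: the plan.* Let $\nu(\omega)$ be the integer in $[\ell(\omega),u(\omega)]$ nearest to $|S_c|$. Then
$$\min\{u,|S_c|\}\le\nu\le\max\{\ell,|S_c|\}.\tag{11}$$
The $C^4_k$ inequality says $\pi^-_k\le e-b(K)$. So $\ell\le k-1$, and hence $\nu\le k-1$, on all cells $(j,0)$. Its reflection says $\pi^+_0\le e-a(K)$. So $u\ge1$, and hence $\nu\ge1$, on all cells $(j,1)$. Thus $\nu(\omega)$ is always the size of some admissible set.

The chain $[0]_c\subseteq[1]_c\subseteq\dots\subseteq[k]_c$ contains a set of every admissible size. Let $W(\omega)$ be the one of size $\nu(\omega)$, and let $\mu$ be the distribution of $(c(\omega),W(\omega))$. Since $\ell\le\nu\le u$, we have $\mu\in\mathcal M$.

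*Step 3: its cost.* Let $t\ge m$, so that $|[t]_c|\ge|S_c|$. The sets $W(\omega)$ and $[t]_c$ belong to the same chain, so (11) gives
$$|W(\omega)\setminus[t]_c|=(\nu-|[t]_c|)_+\le(\ell-|[t]_c|)_+.$$
Integrate the right side using (10), with low and high taken relative to $[t]$. The low cells and the set $\{\ell<t\}$ are both initial segments. The high cells and the set $\{\ell>t\}$ are both final segments. The integral is therefore exactly $H(\pi^-,[t])$, and (8) gives
$$\sum_{j>t}[s_j(\mu)-s_j]\le0\qquad(t\ge m).\tag{12}$$

For $t\le m$, in the same way,
$$|[t]_c\setminus W(\omega)|=(|[t]_c|-\nu)_+\le(|[t]_c|-u)_+.$$
The integral of the right side is the left side of (9) for $\pi^+$ and $[t]$. Hence
$$\sum_{j\le t}[f_j(\mu)-f_j]\le0\qquad(t\le m).\tag{13}$$

By the ordering in Step 1, the restriction of $\lambda$ to $T$ is a nonnegative combination of the indicators of the sets $K\setminus[t]$ with $t\ge m$. Its restriction to $S$ is a nonnegative combination of the indicators of the sets $[t]$ with $t\le m$. So $\Lambda(\mu)$ is a nonnegative combination of the left sides of (12) and (13), and $\Lambda(\mu)\le0$.

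The last assertion of the theorem is the case $\pi^-=\pi^+$. ∎

### A.6 Weighted counts

*Proof of Proposition 6.* Let $\gamma_1,\dots,\gamma_k$ be an instance of the NP-complete problem PARTITION, which asks whether some $J\subseteq K$ has $\gamma(J)=\gamma(K)/2$. Take $n=k$, $Y\in\{0,1\}$ and $A_j=\{1\}$, with $P(Y_{x_j}=1)=\frac12$ and $P(x_j,y)=\frac1{2k}$ for all $j$ and $y$.

In every compatible SCM, $\gamma(W)$ has mean $\gamma(K)/2$. If $\gamma(W)\ge\gamma(K)/2$ almost surely, then equality holds almost surely, so such a $J$ exists.

Conversely, given $J$, let $W$ equal $J$ or $K\setminus J$ with probability $\frac12$ each, and let $X$ be uniform and independent of $W$. This SCM is compatible and gives the event probability 1. ∎
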